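# Elimination of Randomization in Robust Finite Decision Problems

Claude

*Autonomous unpublished manuscript*

## Contamination and Parity Graphs

**Summary.** Buja eliminated randomization from robust decision problems with a continuous standard loss function, a hypothesis which excludes finite decision spaces. We ask for which loss matrices the conclusion survives. For zero-one losses we give a complete answer in terms of the graph which joins two parameter values when no decision is right for both. Under ε-contamination, nonrandomized procedures suffice iff all conflicts are pairwise and this graph is a parity graph without an induced net. Contamination within strata replaces the net by the bull, and total variation neighborhoods or general capacities replace it by the triangle. We also give a model-free criterion for arbitrary loss matrices, make it explicit for one-dimensional problems, and show that the worst-case cost of not randomizing is a factor of exactly $1/\varepsilon$.

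**Contents**

1. Introduction
2. Rounding of Loss Profiles
3. Zero-One Loss Functions
4. Parity Graphs
5. One-Dimensional Decision Problems
6. Decision-Censoring Under Contamination

## 1. Introduction

In an exact model, Bayes procedures need no randomization. In an approximate model [2], expectations are replaced by upper expectations, the risk becomes convex instead of linear, and tossing a coin may lower it. Two positive results are our point of departure:

a) For two parameter values and 2-alternating capacities, thresholding the Huber-Strassen statistic gives an optimal nonrandomized test for every prior [13].

b) For any finite number of parameter values, Buja [3, Theorem 3.1] eliminates randomization whenever the standard loss function is continuous. This function is the loss vector of the Bayes decision, regarded as a function of the posterior. Under ε-contamination he deduces the optimality of *decision-censoring*: discard the decisions whose losses exceed certain thresholds, and apply the uncontaminated Bayes rule to the rest [3, Proposition 5.1].

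A nontrivial finite decision space has a discontinuous standard loss function, and then the conclusion of b) can fail. Take three equally likely parameter values, and let the uncontaminated observation reveal the true one. The task is to name a false value, with loss 1 for failure. Tossing a coin between the two unobserved values has worst-case risk $\varepsilon/2$. A nonrandomized rule has risk $1/3$ if it is constant and at least $2\varepsilon/3$ otherwise. So the coin helps for $0<\varepsilon<2/3$. If the task is to name the true value, it never helps. What distinguishes the two loss functions?

To state the question precisely, let $\Theta$ and $T$ be finite sets of parameter values and decisions, with loss vectors $W(t)=(W_\theta(t))$. A procedure is a Markov kernel $\sigma$ from a measurable space $Y$ to $T$. Its *profile* and its *upper Bayes risk* are

$$a_\theta(y)=\sum_t\sigma(y,t)W_\theta(t),\qquad R(a)=\sum_\theta\alpha_\theta\,v_\theta(a_\theta).$$

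Here $\alpha_\theta>0$ are prior weights, whose normalization is immaterial. We consider four classes of upper expectations $v_\theta$.

**(C)** *Contamination:* $v_\theta(f)=(1-\varepsilon)P_\theta f+\varepsilon\sup f$.

**(S)** *Stratified contamination:* for a finite measurable partition $(Y_i)$ of $Y$,
$$v_\theta(f)=(1-\varepsilon-\eta)P_\theta f+\eta\sum_iP_\theta(Y_i)\sup_{Y_i}f+\varepsilon\sup f .$$
Thus some gross errors leave the stratum, say a covariate, intact.

**(V)** *Total variation:* $v_\theta(f)$ is the supremum of $Qf$ over the probabilities $Q$ with $Q(E)\le P_\theta(E)+\varepsilon$ for all $E$.

**(K)** *Capacities:* $v_\theta(f)=\int_0^\infty w_\theta(f\ge s)\,ds$ for $f\ge0$, extended by adding constants. Here $w_\theta$ is monotone, $w_\theta(\emptyset)=0$, $w_\theta(Y)=1$, and $w_\theta(E\cup F)+w_\theta(E\cap F)\le w_\theta(E)+w_\theta(F)$.

As is well known, (K) contains the other three classes. We call randomization *dispensable* for $W$ under a class if, for every model in the class and every prior, nonrandomized procedures achieve the same infimum of $R$ as all procedures.

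Our main result, Theorem 3.1, concerns losses for which each decision is either right or wrong. Join two parameter values if no decision is right for both. Then randomization is dispensable iff the following three conditions hold:

1) Every set of pairwise unjoined parameter values has a common right decision.

2) Any two induced paths with the same ends have lengths of equal parity.

3) There is no induced triangle with pendant edges at exactly $k$ of its corners, one at each, where $k=3$ for (C), $k=2$ for (S), and $k=0$ for (V) and (K).

The closest earlier work outside [3] concerns classification under adversarial perturbations. There randomization can help with three classes [8, 11]. Gnecco Heredia et al. [12], building on the conflict hypergraphs of [8], use perfect graphs to obtain necessary conditions on the data for this to happen. We borrow this use of perfect graphs. Their loss is fixed, whereas we classify the losses, and our conditions are necessary and sufficient. Delage, Kuhn and Wiesemann [9] study the complementary question of which risk functionals can reward randomization. The purification theorem of Dvoretzky, Wald and Wolfowitz [10] does not apply here, even to atomless $P_\theta$ (Sect. 6).

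Section 2 gives a criterion for arbitrary loss matrices. We make it explicit for zero-one losses in Sects. 3 and 4, and for one-dimensional problems and losses without ties in Sect. 5. For other loss matrices we have only the criterion. Section 6 returns to decision-censoring.

## 2. Rounding of Loss Profiles

Every procedure is a uniform limit of procedures which are constant on the cells of a finite partition, and the partition may be taken to refine the strata. Each $v_\theta$ is continuous in the supremum norm. In proving dispensability under (C), (S) or (K) we may therefore assume that $Y$ is finite. The profiles are then all maps from $Y$ to the polytope $A=\operatorname{conv}\{W(t):t\in T\}$.

Let $F(a)$ be the smallest face of $A$ containing the point $a$. Then $a$ is in its relative interior, and a linear inequality valid on $A$ which is tight at $a$ is tight on $F(a)$.

A point of $A$ is *admissible* if no other point of $A$ lies below it componentwise. Every point lies above an admissible one. In a polytope, the admissible points are the minimizers of the forms $\langle z,\cdot\rangle$ with $z>0$, meaning that all components of $z$ are positive [1]. For admissible $a$ we can choose $z>0$ so that the set of minimizers is exactly $F(a)$: add to $z$ a small multiple of a vector which exposes this face.

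**Definition.** Let $a$ be a profile with admissible values on a finite set $Y$, for short an *admissible profile*. A *rounding* of $a$ is the profile $d$ of a nonrandomized procedure with $d(y)\in F(a(y))$ for all $y$. It *keeps maxima on* $L\subset Y$ if, for every $\theta$, each point which maximizes $a_\theta$ over $L$ also maximizes $d_\theta$ over $L$. Keeping minima is defined likewise.

**Theorem 2.1.** *Randomization is dispensable under* (C) *iff every admissible profile has a rounding which keeps maxima on $Y$. It is dispensable under* (K) *iff every admissible profile has a rounding which keeps maxima on all subsets of $Y$.*

*Proof.* For sufficiency, let $Y$ be finite and let $a$ minimize $R$. By monotonicity we may take $a$ admissible. Let $d$ be a rounding as in the statement, and put $a^s=a+s(d-a)$. For some $s_0>0$, this is a profile for all $s\in[-s_0,1]$.

Decrease $s_0$ so that strict inequalities between values of $a_\theta$ persist for $-s_0\le s\le 0$. In the first case, every maximizer of $a_\theta$ then maximizes all the functions $a^s_\theta$. In the second case, $a_\theta(y)\ge a_\theta(y')$ implies $a^s_\theta(y)\ge a^s_\theta(y')$. In either case $R(a^s)$ is affine on $[-s_0,1]$. It has an interior minimum at $0$, so $R(d)=R(a)$.

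Necessity follows from part a) of the next proposition, applied to the single set $Y$ or to all nonempty subsets. □

**Proposition 2.2.** *Let $a$ be an admissible profile, and consider either of the following situations.*

a) *The nonempty sets $L_1,\dots,L_m$ cover each point of $Y$ exactly $\kappa$ times, no rounding of $a$ keeps maxima on all of them, and*
$$v_\theta(f)=(1-\kappa\varepsilon)P_\theta f+\varepsilon\sum_iP_\theta(L_i)\max_{L_i}f .$$

b) *No rounding of $a$ keeps both maxima and minima on $Y$, and $v_\theta$ is given by* (V).

*Then there is $\gamma>0$ such that, for every sufficiently small $\varepsilon>0$, some prior and some $(P_\theta)$ on $Y$ give $R(d)\ge R(a)+\gamma\varepsilon$ for all nonrandomized $d$.*

The models in a) belong to (K). They include (C), and (S) with $\eta=\varepsilon$.

*Proof.* A positive array $z=(z_\theta(y))$ defines a prior and a model by $\alpha_\theta P_\theta(\{y\})=z_\theta(y)$. Write $z_\theta(L)=\sum_{y\in L}z_\theta(y)$. The risk has the form
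$$R(d)=(1-\kappa\varepsilon)\langle z,d\rangle+\varepsilon\Psi_z(d).$$
In case a),
$$\Psi_z(d)=\sum_{\theta,i}z_\theta(L_i)\max_{L_i}d_\theta .$$
In case b) we put $\kappa=0$, and for $\varepsilon\le\min_{\theta,y}P_\theta(\{y\})$,
$$\Psi_z(d)=\sum_\theta z_\theta(Y)\bigl(\max d_\theta+\max(-d_\theta)\bigr).$$

Choose $z(y)>0$ whose set of minimizers is $F(a(y))$. In $\Psi_z(d)$, replace each maximum by the average over the points where the corresponding maximum for $a$ is attained. This gives a linear form $\langle g,d\rangle\le\Psi_z(d)$. Equality holds exactly when $d$ keeps the extrema in question, in particular for $d=a$.

Now use the prior and model defined by $z-\varepsilon g$, which is positive for small $\varepsilon$. Since $\Psi_z$ is linear in $z$,
$$R(d)-R(a)=(1-\kappa\varepsilon)\langle z,d-a\rangle+\varepsilon\bigl(\Psi_z(d)-\langle g,d\rangle\bigr)+O(\varepsilon^2).$$
Both leading terms are nonnegative. For nonrandomized $d$, the first vanishes only if $d$ is a rounding, and then the second is positive by assumption. There are finitely many such $d$. □

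Thus the gain from randomization is of the same order as the whole effect of the contamination.

## 3. Zero-One Loss Functions

Let $W_\theta(t)\in\{0,1\}$, and call $t$ *right* for $\theta$ if $W_\theta(t)=0$. This covers all losses with at most two values for each $\theta$, since penalties can be absorbed in the prior. We discard parameter values for which no decision is right.

A subset of $\Theta$ is *compatible* if one decision is right for all its elements. The *conflict graph* $G$ has vertex set $\Theta$, and its edges are the incompatible pairs. Compatible sets are stable, that is, they contain no edge. We call $W$ *pairwise* if, conversely, every stable set is compatible. Every graph belongs to a pairwise loss: use its stable sets as decisions.

A *parity graph* [4] is one in which any two induced paths with the same ends have lengths of equal parity. The *net* consists of a triangle $x_1x_2x_3$ and three pendant edges $x_iu_i$. The *bull* is the net without $u_3$. A parity graph has no induced odd cycle of length at least five. Hence the parity graphs without triangles are exactly the bipartite graphs.

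**Theorem 3.1.** *For a zero-one loss function $W$, randomization is dispensable*

a) *under* (C) *iff $W$ is pairwise and $G$ is a parity graph without an induced net;*

b) *under* (S) *iff $W$ is pairwise and $G$ is a parity graph without an induced bull;*

c) *under* (V), *or equivalently under* (K), *iff $W$ is pairwise and $G$ is bipartite.*

*Proof.* Necessity is deferred to Proposition 3.2. We prove sufficiency.

Part c) is the familiar thresholding argument. Let $\Theta_1,\Theta_2$ be the sides of $G$, and let $a$ be a profile. On every edge $a_\theta+a_{\theta'}\ge1$. So for $0<s<1$ the set
$$\{\theta\in\Theta_1:a_\theta(y)<s\}\cup\{\theta\in\Theta_2:a_\theta(y)<1-s\}$$
is stable. Fix a right decision for each stable set. This defines a nonrandomized procedure with risk at most
$$\sum_{\Theta_1}\alpha_\theta w_\theta(a_\theta\ge s)+\sum_{\Theta_2}\alpha_\theta w_\theta(a_\theta\ge1-s).$$
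The integral of this bound over $s$ is $R(a)$, so some $s$ does at least as well as $a$.

For a) and b), let $Y$ be finite. Let $\mathcal L$ consist of $Y$, the singletons and, in case b), the strata. This family is *nested*: if two members meet, one contains the other. Given a profile $a$, put
$$b_{\theta,L}=1-\max_La_\theta ,$$
the smallest probability on $L$ of being right for $\theta$. The risk is a constant minus a nonnegative linear combination of the $b_{\theta,L}$. No decision is right for two members of a clique, so
$$b_{\theta,L}\ge b_{\theta,L'}\ge0\ \text{ for }L\subset L',\qquad \sum_{\theta\in K}b_{\theta,L}\le1\ \text{ for every clique }K\text{ of }G. \tag{$*$}$$

Define a graph $\Gamma$ on $\Theta\times\mathcal L$ by joining $(\theta,L)$ and $(\theta',L')$ when $\theta\theta'$ is an edge of $G$ and $L\cap L'\ne\emptyset$. If $S$ is stable in $\Gamma$, then for each $y$ the set
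$$\{\theta:(\theta,L)\in S\text{ for some }L\ni y\}$$
is stable in $G$. Choosing a decision which is right on this set gives a nonrandomized procedure whose array is at least $1_S$.

It therefore suffices to show that every array satisfying $(*)$ is a convex combination of indicators of stable sets of $\Gamma$. This is done in Propositions 4.1 and 4.3. □

**Proposition 3.2.** *If the condition in* a), b) *or* c) *fails, then randomization strictly lowers the minimal risk in a model of class* (C), (S) *or* (V), *respectively. Such a model exists for every sufficiently small $\varepsilon>0$, on a sample space with at most three points.*

*Proof.* We construct profiles to which Proposition 2.2 applies. Throughout, $\{i,j,k\}=\{1,2,3\}$. The first two constructions serve for all three classes.

1) *$W$ is not pairwise.* Then there is a minimal incompatible set $M$ with at least three elements $\theta_1,\theta_2,\theta_3$. Let $t_i$ be right on $M\setminus\{\theta_i\}$, and choose an admissible $a(k)\le\frac12(W(t_i)+W(t_j))$.

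The inequality $\sum_{\theta\in M}a_\theta\ge1$ holds on $A$. So $a(k)$ equals $\frac12$ at $\theta_i,\theta_j$ and $0$ elsewhere on $M$, and every rounding has $d_{\theta_i}(k)+d_{\theta_j}(k)=1$. If it keeps maxima, then $d_{\theta_i}(j)=d_{\theta_i}(k)=:e_i$. We obtain
$$e_1+e_2=e_1+e_3=e_2+e_3=1, \tag{$**$}$$
which has no solution in integers.

From now on $W$ is pairwise. Suppose that $U_y\subset\Theta$ induces a bipartite graph. Tossing a coin between decisions which are right on its two sides shows that there is an admissible $a(y)$ with $a_\theta(y)\le\frac12$ on $U_y$. On each edge of $U_y$, the inequality $a_\theta+a_{\theta'}\ge1$ is then tight. Hence both ends have loss $\frac12$, and every rounding alternates between $0$ and $1$ along paths in $U_y$. It remains to choose the sets $U_y$.

2) *$G$ is not a parity graph.* Let $U_1,U_2$ be induced paths of different parity from $u$ to $u'$. Both $a_u$ and $a_{u'}$ are constant on $Y=\{1,2\}$. If a rounding keeps maxima, $d_u$ and $d_{u'}$ are constant too. One path makes them equal and the other makes them different.

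3) *$G$ has an induced net.* Let $U_k$ be the net without $x_k$. Then $a_{u_i}\le\frac12$, with equality at $j$ and $k$. Keeping maxima forces $d_{u_i}(j)=d_{u_i}(k)=:e_i$. The paths $u_ix_ix_ju_j$ give $(**)$.

4) *$G$ has an induced bull.* Let $U_k$ be the bull without $x_k$, and take the strata $\{1,2\}$ and $\{3\}$. As in 3), keeping maxima on $Y$ defines $e_1,e_2$ with $e_1+e_2=1$. Since $a_{x_3}(1)=a_{x_3}(2)=\frac12$, keeping maxima on the first stratum forces $d_{x_3}(1)=d_{x_3}(2)$. The paths $u_2x_2x_3$ in $U_1$ and $u_1x_1x_3$ in $U_2$ then give $e_1=e_2$, a contradiction.

5) *$G$ has a triangle.* Let $U_k=\{x_i,x_j\}$. The three losses on a triangle add up to at least $2$, so $a_{x_k}(k)=1$. Thus $a_{x_i}$ is minimal at $j$ and $k$, and keeping minima gives $(**)$ again. □

## 4. Parity Graphs

We use three published results. A *hole* is an induced cycle of length at least five, and an *antihole* is an induced subgraph whose complement is such a cycle.

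1) A graph is perfect iff it has no odd hole and no odd antihole [5].

2) In a perfect graph, every nonnegative vector with sum at most $1$ on each clique is a convex combination of indicators of stable sets [6].

3) A graph with at least two vertices and no induced path on four vertices has *twins*, that is, two vertices with the same neighbors among the remaining vertices [7].

Parity graphs are known to be those whose Cartesian product with an edge is perfect [14]. Our product is a different one, and it also detects the net.

**Proposition 4.1.** *Let $G$ be a parity graph without an induced net, and let $\mathcal L$ consist of $Y$ and its singletons. Then $\Gamma$ is perfect, and every array satisfying $(*)$ is a convex combination of indicators of stable sets.*

*Proof.* In a clique of $\Gamma$, the first coordinates form a clique of $G$ and the second coordinates form a chain. Applying $(*)$ to the smallest member of the chain gives the clique inequality. By 1) and 2), it remains to exclude odd holes and odd antiholes.

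Call $L$ the *label* of $(\theta,L)$. A vertex is *global* if its label is $Y$, and *local* otherwise. Local vertices with different labels are never adjacent.

If all local vertices of an induced subgraph $H$ have the same label, adjacency in $H$ is just adjacency of the first coordinates. If in addition no two vertices of $H$ have the same neighborhood in $H$, the first coordinates are distinct. Then $H$ projects isomorphically onto an induced subgraph of $G$.

*Antiholes.* An antihole of length five is a hole. So let $h_1,\dots,h_m$, $m\ge7$, be nonadjacent exactly when they are cyclically consecutive. We claim that some five consecutive vertices carry at most one local label.

If two local labels occur, we may assume that they occur at $h_1$ and $h_2$. Any further local vertex is consecutive to one of these. So it is $h_3$, with the label of $h_1$, or $h_m$, with the label of $h_2$. These two are adjacent, hence not both local. By symmetry let $h_m$ be global. Then $h_3,\dots,h_7$ prove the claim.

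Number the five vertices $1,\dots,5$. Their neighborhoods among themselves are distinct, so they project onto an induced subgraph of $G$. But $2,5,3$ and $2,4,1,3$ are induced paths of different parity.

*Holes.* Let $Z$ be a hole. If at most one local label occurs, $Z$ projects onto a hole of $G$ and is even. Otherwise $Z$ consists of $m\ge2$ runs of global vertices, separated by runs of local vertices. The label is constant on each run.

Pick one vertex $(u_i,Y)$ from each global run, in cyclic order. The $u_i$ are distinct. The arc from one picked vertex to the next is an induced path with one local label, and it projects onto an induced path of $G$. (Equal neighborhoods occur only at the ends of a path of length two, and these have distinct first coordinates here.) Since $G$ is a parity graph,
$$|Z|\equiv\sum_{i=1}^m\operatorname{dist}(u_i,u_{i+1})\pmod 2,\qquad u_{m+1}=u_1 .$$

For $m=2$ this is even. For $m\ge3$, take distinct $i,j,l$. Picked vertices are not consecutive on $Z$. So the arc from $(u_j,Y)$ to $(u_l,Y)$ which omits $(u_i,Y)$ contains no neighbor of the latter. As $Y$ meets every label, the projected walk contains no neighbor of $u_i$, and therefore does not contain $u_i$ either. The next lemma yields
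$$\operatorname{dist}(u_j,u_l)\equiv\operatorname{dist}(u_1,u_j)+\operatorname{dist}(u_1,u_l)\pmod2$$
for all $j,l$. Summing around the cycle shows that $|Z|$ is even. □

**Graph Lemma 4.2.** *Let $G$ be a parity graph without an induced net. Suppose that any two of the distinct vertices $u_1,u_2,u_3$ are joined by a path which avoids the third and its neighbors. Then the sum of their three distances is even.*

*Proof.* The three vertices are pairwise nonadjacent. Let $H$ be a minimal connected induced subgraph containing them. If $H$ is a tree, the three connecting paths are induced and have even total length, and we are done.

Otherwise we recall the standard description of $H$. It has a block $B$, that is, a maximal 2-connected subgraph, with at least three vertices. Deleting the edges of $B$ splits $H$ into one component for each vertex of $B$. A component containing no $u_i$ could be removed from $H$ without disconnecting it. Hence $B$ is a triangle $x_1x_2x_3$, and by minimality the components are paths from $x_i$ to $u_i$.

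Since there is no induced net, one of these paths is trivial, say $x_3=u_3$. The other two are nontrivial, because $u_1,u_2$ are not adjacent to $u_3$. Let $r$ be the neighbor of $x_1$ on its path. Then
$$\operatorname{dist}(r,x_2)=\operatorname{dist}(r,u_3)=2 .$$

Delete $u_3$ and its neighbors from $G$. By assumption $u_1,u_2$ lie in one component $C$ of the remainder. This component contains $r$ and a neighbor of $x_2$. A shortest path from $r$ to $x_2$ within $C\cup\{x_2\}$ is induced, and it stays induced when $u_3$ is appended. So the two displayed distances have different parity, a contradiction. □

Stratified contamination can be treated by an explicit coupling. The proof shows that further levels of strata would not change the answer.

**Proposition 4.3.** *Let $G$ be a parity graph without an induced bull, and let $\mathcal L$ be any finite nested family of nonempty sets. Then every array satisfying $(*)$ is a convex combination of indicators of stable sets of $\Gamma$.*

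*Proof.* We construct Borel sets $E_{\theta,L}\subset[0,1]$ of measure $b_{\theta,L}$ which decrease as $L$ grows and satisfy $E_{\theta,L}\cap E_{\theta',L}=\emptyset$ on edges $\theta\theta'$. Then $\{(\theta,L):\omega\in E_{\theta,L}\}$ is stable for each $\omega$, and integration over $\omega$ gives the assertion.

If $G$ is bipartite, use $[0,b_{\theta,L})$ on one side and $(1-b_{\theta,L},1]$ on the other.

Otherwise $G$ has a triangle, and hence twins $\theta,\theta'$ by Lemma 4.4 below. Delete $\theta'$. Give $\theta$ the values $b_{\theta,L}+b_{\theta',L}$ if the twins are adjacent, and $\max(b_{\theta,L},b_{\theta',L})$ if they are not. This preserves $(*)$. Induction on the number of vertices provides sets for the smaller graph. Let $E_L$ be those of the merged vertex.

Now go through $\mathcal L$ from larger to smaller members. At $L$, start from the two sets already chosen for the next larger member, or from empty sets if there is none. Enlarge them inside $E_L$ to measures $b_{\theta,L}$ and $b_{\theta',L}$, keeping them disjoint if the twins are adjacent. The measure of $E_L$ suffices for this. □

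**Graph Lemma 4.4.** *A parity graph with a triangle and no induced bull has twins.*

*Proof.* The neighborhood of a vertex contains no induced path on four vertices, since its ends would also be joined by an induced path of length two. By 3), it suffices to find a set $M$ of at least two neighbors of some vertex $x$ such that every vertex outside $M$ is adjacent to all or none of $M$.

We will choose $M$ connected. If it fails to have this property, there are an edge $pq$ in $M$ and a vertex $w\notin M$ adjacent to $p$ but not to $q$. Clearly $w\neq x$.

Suppose first that some vertex $u$ is adjacent to exactly one corner $x$ of some triangle. Consider the neighbors of $x$ which are different from and nonadjacent to $u$, and let $M$ be the component containing the other two corners. Then $w\ne u$. Also $w$ is not adjacent to $u$, or else $u,x,q$ and $u,w,p,q$ would be induced paths of different parity. Hence $w$ is not adjacent to $x$, or else it would belong to $M$. So $x,p,q,u,w$ induce a bull, which is excluded.

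If there is no such $u$, let $x$ be a corner of a triangle and $M$ a component of its neighborhood with at least two vertices. Again $w$ is not adjacent to $x$. It is then adjacent to exactly one corner of $xpq$, contrary to assumption. □

## 5. One-Dimensional Decision Problems

We return to real-valued losses, and assume in this section that each decision is the only minimizer of $\langle z,W(t)\rangle$ for some $z>0$. Two decisions are *neighbors* if they are the only two minimizers for some $z>0$. The problem is *one-dimensional* if no $z>0$ has more than two minimizers. Its admissible points then lie on the edges between neighbors.

We will use the fact that the admissible set of a polytope is connected. Indeed, the minimizing face for $z'$ lies in that for $z$ when $z'$ is close to $z$. So the component containing this face is locally constant on the positive orthant.

**Theorem 5.1.** *The following condition is necessary for randomization to be dispensable under* (C). *For one-dimensional problems it is also sufficient.*

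**(N)** *If $t,t'$ are neighbors, there are no $\theta,t''$ with $W_\theta(t)<W_\theta(t'')<W_\theta(t')$.*

*Proof.* If (N) fails, let $a(1)=W(t'')$, and let $a(2)$ be the point between $W(t)$ and $W(t')$ with the same $\theta$-loss. Every rounding breaks this tie, so Theorem 2.1 applies.

Conversely, let $a$ be an admissible profile and $c_\theta=\max a_\theta$. The admissible points below $c$ form the admissible set $A_c$ of the polytope $\{x\in A:x\le c\}$, which is connected. If $A_c$ lies within one open edge, round all $a(y)$ to the same end. This keeps maxima.

Otherwise every open edge which meets $A_c$ has an end in $A_c$. Round to such an end, so that $d(y)\le c$ for all $y$. Suppose that $a_\theta(y)=c_\theta$. Either $d_\theta(y)=c_\theta$, or the other end of the edge has $\theta$-loss above $c_\theta$. In the latter case (N) shows that no decision has $\theta$-loss in $(d_\theta(y),c_\theta]$. In both cases $y$ maximizes $d_\theta$. □

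**Corollary 5.2.** *Suppose that each $W_\theta$ is one-to-one. Then randomization is dispensable under* (C) *iff the decisions can be numbered so that every $W_\theta$ is monotone and only consecutive decisions are neighbors. In that case it is dispensable under* (K).

*Proof.* The graph of neighbors is connected, being the edge graph of a connected union of faces. Under (N), it is a subgraph of the path which lists the decisions by their $\theta$-loss. So it equals this path for every $\theta$.

Conversely, such a numbering leaves no cycle of neighbors, hence no admissible face of dimension two. The admissible set is a polygonal line along which every coordinate is strictly monotone. Rounding back to the last vertex reached keeps maxima on all subsets. □

As an example, take $\Theta=T=\{1,\dots,n\}$ and $W_\theta(t)=\rho(t-\theta)$, with $\rho$ strictly convex and minimal at $0$. The problem is one-dimensional, and the neighbors are consecutive integers. Randomization is dispensable under (C) iff
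$$\rho(j)=\rho(-j)\qquad\text{for }1\le j\le(n-1)/2 .$$
Under this condition the losses on the shorter side of each $\theta$ repeat those on the longer side, which gives (N). If the condition first fails at $j$, then (N) fails at $\theta=j+1$. Thus squared error never needs randomization, but for $n\ge3$ it does as soon as overestimates and underestimates are weighted differently.

## 6. Decision-Censoring Under Contamination

Let $T_c=\{t:W(t)\le c\}$, and let $r(T_c)$ be the Bayes risk in the exact model $(P_\theta)$ when only these decisions are allowed. Under (C), the smallest risk of a nonrandomized procedure is
$$\min_{c:\,T_c\ne\emptyset}\Bigl[(1-\varepsilon)\,r(T_c)+\varepsilon\sum_\theta\alpha_\theta c_\theta\Bigr]. \tag{$\dagger$}$$
Indeed, the Bayes rule for $T_c$ has risk at most the bracket, and a nonrandomized profile $d$ has risk at least the bracket at $c_\theta=\sup d_\theta$.

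This is the expression in [3, Proposition 5.1]. Theorems 2.1, 3.1 and 5.1 therefore determine when that proposition extends to a finite decision space. For zero-one losses it takes the following form.

**Corollary 6.1.** *For a compatible set $I$, let $r_I$ be the exact Bayes risk when only decisions which are right on $I$ are allowed. The identity*
$$\inf R=\min_I\Bigl[(1-\varepsilon)\,r_I+\varepsilon\sum_{\theta\notin I}\alpha_\theta\Bigr]$$
*holds for all contamination models and priors iff $W$ is pairwise and its conflict graph is a parity graph without an induced net.*

The failures are not caused by atoms. Adjoining an independent uniform variable to the observation does not change $(\dagger)$, because the contamination controls that variable too. Moreover, both minimal risks are continuous in $(P_\theta)$ for the total variation norm. So every counterexample yields an open set of atomless counterexamples.

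We give some examples.

1) *Classification.* The conflict graph is complete. Randomization is dispensable under (C) and (S), but not under (V) once there are three classes. In Corollary 6.1 the set $I$ is empty or a singleton. These are the two alternatives compared at the end of [3]: the uncontaminated Bayes rule and an a priori decision.

2) *Lists.* Name $k$ of $n$ parameter values, $2\le k<n$, and be right if the true one is among them. The loss is not pairwise, so randomization is not dispensable under any of the four classes.

3) *Intervals.* Name $k\ge2$ consecutive values in $\{1,\dots,n\}$. The loss is pairwise, with conflict iff $|\theta-\theta'|\ge k$. For $n\le2k$ the graph is bipartite. For $n>2k$, the paths $2,\,2k+1,\,k+1$ and $2,\,k+2,\,1,\,k+1$ are induced. So in all four classes randomization is dispensable iff $n\le2k$.

4) *The bull.* Take three decisions. Under $x_i$ only decision $i$ is right ($i=1,2,3$), and under $u_i$ only decision $i$ is wrong ($i=1,2$). Randomization is dispensable under (C) but not under (S).

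Finally we determine how much can be lost by not randomizing.

**Proposition 6.2.** *Under* (C) *with $\varepsilon>0$ and nonnegative losses, the risk $(\dagger)$ is at most $\varepsilon^{-1}\inf R$. No smaller factor is valid, even for zero-one losses.*

*Proof.* For any profile and any $y$ we have $R(a)\ge\varepsilon\sum_\theta\alpha_\theta a_\theta(y)$. This is at least $\varepsilon$ times the risk of the best constant decision.

For sharpness, fix an integer $m\ge1/\varepsilon$. Let $\theta=(j,s)$ be uniform on $\{1,\dots,N\}\times\{1,\dots,m\}^N$, and let $P_\theta$ be the point mass at $j$ in $Y=\{1,\dots,N\}$. Decisions are pairs $(k,i)$ with $k\le N$ and $i\le m$. Such a pair is wrong iff $k\ne j$ and $s_k=i$. Answering $y$ by $(y,i)$, with $i$ uniform, has risk $\varepsilon/m$.

For a nonrandomized procedure, let $J$ be the set of first coordinates it uses. If $j\notin J$, its answer to the observation $j$ is wrong with probability $1/m$ over $s$, and then the upper expected loss is $1$. So if $|J|\le\sqrt N$, its risk is at least $(1-N^{-1/2})/m$.

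If $|J|>\sqrt N$, some decision in use is wrong with prior probability at least $1-(1-1/m)^{\sqrt N-1}$. The risk is then at least $\varepsilon$ times this number.

As $N\to\infty$, the smaller of the two bounds tends to $1/m$. □
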